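# The price of a joint confidence distribution (CD): one distribution estimator for all linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A joint confidence distribution (CD), like a posterior, should supply an interval for every linear functional of the parameter. We ask how much longer these intervals must be than the best intervals built one functional at a time. Consider the Gaussian linear model with a symmetric convex parameter set. Up to logarithmic factors, the loss under the least favorable design equals the Banach–Mazur distance from that set to the ellipsoids. We also find the exact exponent of the loss on Besov bodies in white noise. On a Hölder body of smoothness $s\ge 1/2$ with $n$ coefficients, the loss is $n^{1/(8s+2)}$ for the best CD, $n^{1/(4s)}$ for the best posterior and $n^{1/2}$ for the best Gaussian prior, again up to logarithms. The first rate is attained by a multivariate Cauchy distribution and by no posterior.

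*Keywords and phrases:* confidence distribution, credible interval, linear functional, optimality, zonoid.

## 1. Introduction and the concept

A confidence distribution (CD) is meant to serve the frequentist as a posterior serves the Bayesian: it is computed once and then answers many questions. For a vector parameter $\theta$, Singh, Xie and Strawderman [17] formalized this as the CD in the linear sense ($l$-CD). This is a data-dependent distribution whose projection in each direction $\lambda$ is a CD for $\lambda'\theta$. They observed that an unrestricted normal mean has a most precise $l$-CD. They also asked when CDs prescribed for the separate linear combinations are the projections of one distribution. This article shows that on a restricted parameter set the best univariate CDs can be very far from fitting together, and it measures the resulting loss.

We observe
$$X=A\theta+\varepsilon,\qquad \varepsilon\sim N(0,I),\qquad \theta\in K\subset\mathbb R^d .$$
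The design $A$ is known, and $K=-K$ is compact and convex with nonempty interior. Write $h_K(\lambda)=\max_{\theta\in K}\lambda'\theta$, $B$ for the Euclidean unit ball, $e_i$ for the coordinate vectors, and $L=1+\log d$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $H$ be a distribution on $\mathbb R^d$ that depends on $X$ and possibly on external randomization. It need not be supported on $K$. As in [17], a draw $\xi$ from $H$ is called a CD random variable. Let $I_\alpha(\lambda)$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\lambda'\xi$ under $H$.

Coverage probabilities are analytic in $\theta$. An $l$-CD that is exact on $K$ is therefore exact on all of $\mathbb R^d$ and cannot profit from the restriction. So we ask only for conservative coverage.

**Definition 1.1.** $H$ is an *honest $l$-CD* if, for all $\lambda$, all $\theta\in K$ and all $0<\alpha\le1/2$,
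$$P_\theta\big(\lambda'\theta\in I_\alpha(\lambda)\big)\ge 1-\alpha-0.001 .$$
Its *length* $\ell_H(\lambda)$ is the least $\ell$ such that $P_\theta(|I_{0.01}(\lambda)|>\ell)\le0.01$ for all $\theta\in K$.

The tolerance $0.001$ admits posteriors whose coverage is only approximately correct. Our Cauchy CDs do not need it.

For a single $\lambda$, the best possible length is of the order of the modulus
$$\omega(\lambda)=h_{K_A}(\lambda),\qquad K_A=\{\theta\in K:|A\theta|\le1\};$$
see Donoho [4], Low [11] and Remark 2.1 below.

**Definition 1.2.** The *price* of $H$ is $\sup_{\lambda\ne0}\ell_H(\lambda)/\omega(\lambda)$. Its infimum over all honest $l$-CDs is denoted by $\kappa(K,A)$. Its infimum over honest posteriors, from any proper or improper prior, is $\kappa_B(K,A)$. Its infimum over honest posteriors from Gaussian priors is $\kappa_G(K,A)$.

Thus $\kappa\le\kappa_B\le\kappa_G$. No simultaneous coverage is required, so the price is not a multiplicity correction. It is paid only because all the intervals come from one distribution. The procedures and the priors may all depend on $K$ and $A$.

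Let $D(K)$ be the Banach–Mazur distance from $K$ to the ellipsoids, that is, the least $t$ such that $K\subset\mathcal E\subset tK$ for a centered ellipsoid $\mathcal E$. The first main result, Theorem 3.1, is that for every $K$
$$c\,D(K)/L^2\le\sup_A\kappa(K,A)\le C\,D(K).$$
The second, Theorem 6.1, determines all three prices on Besov bodies in white noise, up to logarithms. It shows that a frequentist CD can be better than every posterior by a power of the sample size.

Section 2 relates honest $l$-CDs to zonoids, and Section 3 proves the first main result. Sections 4 and 5 treat white noise, for general CDs and for posteriors respectively. Section 6 proves the second main result. The closest earlier work is of two kinds. On ellipsoids, regularization is minimax for linear functionals (Li [10]), and suitable Gaussian priors give them optimal rates and valid credible intervals (Knapik, van der Vaart and van Zanten [9]). The upper bound in Theorem 3.1 is a version of these facts, and the lower bound is their converse. In the negative direction, Bickel and Ritov [1] and Ritov, Bickel, Gamst and Kleijn [15] show that a plug-in estimator cannot combine the optimal global rate with $\sqrt n$-consistency for all bounded linear functionals. We impose no global rate, compare each functional with its own optimum, and obtain matching bounds. Geometric ideas taken from elsewhere are credited where they are used.

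## 2. Comparison of $l$-CDs and the role of zonoids

A *zonoid* is a convex set $Z$ with $h_Z(\lambda)=E|\lambda'Y|$ for some integrable random vector $Y$; see Bolker [2]. Sums and linear images of zonoids are zonoids. Put
$$z(K)=\inf\{t: K\subset Z\subset tK\text{ for some zonoid }Z\}.$$
Let $r$ be a vector of independent random signs, and let $r\circ\lambda=(r_i\lambda_i)_i$. Khintchine's inequality $E|r'a|\ge|a|/\sqrt3$, followed by Jensen's inequality, gives for every zonoid
$$E\,h_Z(r\circ\lambda)\ge\Big(\tfrac13\sum_i\lambda_i^2h_Z(e_i)^2\Big)^{1/2}.\tag{2.1}$$

Zonoids give a general way of constructing $l$-CDs. The function $\exp\{-h_Z(\lambda)\}$ is continuous and is a limit of products of functions $\exp\{-|\lambda'y|\}$. It is therefore the characteristic function of a random vector $\eta_Z$, and $\lambda'\eta_Z$ is Cauchy with scale $h_Z(\lambda)$.

**Proposition 2.1.** *Suppose $E_\theta\{\lambda'(\hat\theta-\theta)\}^2\le h_Z(\lambda)^2$ for all $\lambda$ and all $\theta\in K$. With $\eta_Z$ independent of $X$, the conditional law of $\hat\theta+2\eta_Z$ given $X$ is an honest $l$-CD, and $\ell_H\le255\,h_Z$.*

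*Proof.* The interval $I_\alpha(\lambda)$ is $\lambda'\hat\theta\pm2h_Z(\lambda)\cot(\pi\alpha/2)$. By Chebyshev's inequality it misses $\lambda'\theta$ with probability at most $\frac14\tan^2(\pi\alpha/2)$, which is at most $\alpha^2$ for $\alpha\le1/2$. Finally, $4\cot(\pi/200)<255$. □

We now work toward a converse. If $H$ is honest, then $I_{0.01}(\lambda)$ misses $\lambda'\theta$, misses $\lambda'\xi$, or is longer than $\ell_H(\lambda)$ with probabilities at most $0.011$, $0.01$ and $0.01$. Hence
$$P_\theta\big(|\lambda'(\xi-\theta)|>\ell_H(\lambda)\big)\le0.031,\qquad\theta\in K.\tag{2.2}$$
The next lemma, which uses Pratt's argument [14], bounds the spread of $H$ from below.

**Lemma 2.1.** *Let $H$ be honest, let $\xi,\tilde\xi$ be conditionally independent draws from $H$, and let $c_0=5\cdot10^{-5}$. Then*
$$P_0\big(|\lambda'\xi|\ge c_0\omega(\lambda)\big)\ge0.12,\qquad P_0\big(|\lambda'(\xi-\tilde\xi)|\ge c_0\omega(\lambda)\big)\ge0.12 .$$
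*In particular, $\ell_H\ge c_0\omega$.*

*Proof.* Choose $\theta^*\in K_A$ with $\lambda'\theta^*=\omega=\omega(\lambda)$, and write $I=I_{1/2}(\lambda)$. For $0\le u\le0.01$, the total variation distance between $P_{u\theta^*}$ and $P_0$ is at most $0.004$. Thus $P_0(u\omega\in I)\ge0.495$. The fraction of $[0,0.01\omega]$ covered by $I$ therefore has mean at least $0.495$, and so $P_0(|I|\ge10^{-4}\omega)\ge0.485$.

For any real $y$, one of the two closed half-lines that start at the endpoints of $I$ and point outward lies at distance at least $|I|/2$ from $y$. It has mass at least $1/4$ under the projection of $H$. Take $y=0$ and $y=\lambda'\tilde\xi$. The last claim follows from (2.2). □

An $l$-CD may have no moments. The following finite-dimensional form of Nikishin's factorization [13] passes from quantiles to first moments at the cost of one logarithm. Here and in Section 3 we use the minimax theorem [6]. It states that inf and sup commute for a convex–concave function on a product of convex sets, provided one set is compact and the function is continuous in that variable.

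**Lemma 2.2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and suppose $P(|\lambda'Y|>\|\lambda\|)\le0.031$ for all $\lambda$.*

*(i) For every finite family with $\sum_i\|\lambda_i\|\le1$, we have $P(\sum_i|\lambda_i'Y|>10^7L)\le0.04$.*

*(ii) There is a random variable $0\le\rho\le1$ with $E\rho\ge0.95$ and $E\rho|\lambda'Y|\le10^7L\|\lambda\|$ for all $\lambda$.*

*Proof.* (i) Discard any zero $\lambda_i$ and put $S(y)=\sum_i|\lambda_i'y|$. Take an Auerbach basis $b_1,\dots,b_k$ of $\mathbb R^d/\ker S$. This means that $S(b_l)=1$ and that the coefficients of any $y$ are at most $S(y)$ in absolute value. The numbers $\pi_i=k^{-1}\sum_l|\lambda_i'b_l|$ are positive and sum to one. Let $V$ equal $\lambda_i/\pi_i$ with probability $\pi_i$. Then
$$E\|V\|\le1,\qquad E|V'y|=S(y),\qquad |V'y|\le d\,S(y).$$
Take copies $V_u$ of $V$ and standard normal variables $\gamma_u$, independent of each other and of $Y$. Put
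$$\Lambda=\sum_{u=1}^{10d}\gamma_uV_u/u .$$
Then $E\|\Lambda\|\le4L$, so $P(\|\Lambda\|>1000L)\le0.004$.

Fix $y$ with $S(y)>0$. The variable $W=10|V'y|/S(y)$ has mean $10$ and is at most $10d$, so $\sum_{u=1}^{10d}P(W>u)\ge9$. With probability at least $1-e^{-9}$, therefore, some $u$ satisfies $|V_u'y|/u>S(y)/10$. In that case $\Lambda'y$ is conditionally normal with standard deviation above $S(y)/10$. Hence
$$P\big(|\Lambda'y|\le10^{-4}S(y)\big)\le e^{-9}+0.0008<0.001 .$$
Also $P(|\Lambda'Y|>\|\Lambda\|)\le0.031$. Outside these three exceptional events, $S(Y)\le10^7L$.

(ii) Choose $a$ with $P(|Y|>a)\le0.01$. The variables $\rho$ with $0\le\rho\le1_{\{|Y|\le a\}}$ and $E\rho\ge0.95$ form a weakly compact convex subset of $L^2$. For each finitely supported probability $\pi$ on the unit ball of $\|\cdot\|$, part (i) provides an indicator $\rho$ in this set with $E\rho\int|\lambda'Y|\,d\pi(\lambda)\le10^7L$. The left side is affine in $\pi$, and is affine and weakly continuous in $\rho$. By the minimax theorem, one $\rho$ serves for all $\pi$. □

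**Theorem 2.1.** *For every $K$ and $A$,*
$$\kappa(K,A)\ge c\,z(K_A)/L\qquad\text{and}\qquad\kappa_G(K,A)\ge c\,D(K_A).$$

*Proof.* Let $H$ be honest with price $\kappa$. By (2.2), Lemma 2.2 applies to $\xi$ under $P_0$, with the norm $\kappa\omega$. Together with Lemma 2.1 it gives
$$0.07\,c_0\,\omega(\lambda)\le E_0\rho|\lambda'\xi|\le CL\kappa\,\omega(\lambda).$$
The middle term is the support function of a zonoid.

Under a Gaussian prior the posterior covariance is not random. Then $\ell_H$ is the support function of an ellipsoid, and $c_0\omega\le\ell_H\le\kappa\omega$. □

**Remark 2.1.** By convex duality, $\omega(\lambda)=\min_b\{|b|+h_K(\lambda-A'b)\}$. So some linear estimator $b'X$ of $\lambda'\theta$ has root mean square error at most $\omega(\lambda)$ on $K$. The proof of Proposition 2.1 turns it into an honest univariate CD of length at most $255\,\omega(\lambda)$. The bound $\ell_H(\lambda)\ge c_0\omega(\lambda)$ uses honesty for that one $\lambda$ only. This justifies the benchmark in Definition 1.2.

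**Example 2.1.** (*Regression with an $\ell_1$ constraint*) Let $K$ be the unit $\ell_1$ ball, and let $A$ be any $n\times d$ matrix with columns of length at most $\sqrt n$. Then $\omega(e_i)\ge n^{-1/2}$, while $\omega(r)\le1$ for every sign vector $r$. By (2.1), $z(K_A)\ge\sqrt{d/(3n)}$. Every honest $l$-CD thus has price at least $c\sqrt{d/n}/L$.

## 3. Optimal $l$-CDs and ellipsoids

The main step is to show that every $K$ has a section which is almost as far from the zonoids as $K$ is from the ellipsoids. For sections of the cube, this phenomenon goes back to Figiel and Johnson [7]; see Gordon, Meyer and Pajor [8] for related volume estimates. We need two lemmas. The first is in substance the determinant bound of Matoušek, Nikolov and Talwar [12]. The second is a continuous Sauer–Shelah argument of the kind developed by Rudelson and Vershynin [16]. Let $K^\circ=\{f:h_K(f)\le1\}$.

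**Lemma 3.1.** *For some $k\le d$ there are $x_1,\dots,x_k\in K$ and $f_1,\dots,f_k\in K^\circ$ with*
$$|\det(f_i'x_j)|^{1/k}\ge D(K)/(eL).$$

*Proof.* Let $Q$ be positive definite. Comparison of $K$ with the ellipsoid $\{x'Qx\le1\}$, and the inequality between the geometric and arithmetic means, give
$$2D(K)\le\max_{x\in K}x'Qx+\max_{f\in K^\circ}f'Q^{-1}f .$$
The right side is the maximum of $\operatorname{tr}QU+\operatorname{tr}Q^{-1}W$ over $U=Exx'$ and $W=Eff'$, where $x$ and $f$ are random points of $K$ and $K^\circ$. By the minimax theorem, one such pair satisfies $2D(K)\le\operatorname{tr}QU+\operatorname{tr}Q^{-1}W$ for all $Q$.

Let $\mu_1^2\ge\dots\ge\mu_d^2$ be the eigenvalues of $UW$. The choice $Q=U^{-1/2}(U^{1/2}WU^{1/2})^{1/2}U^{-1/2}$ gives $\sum_i\mu_i\ge D(K)$. (In the singular case, add $\delta I$ to $U$ and $W$ and let $\delta\to0$.) Since $\sum_{k\le d}1/k\le L$, some $k$ has $k\mu_k\ge D(K)/L$.

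For independent copies $x_j$ and $f_i$, the Cauchy–Binet formula gives
$$E\det(f_i'x_j)^2=(k!)^2\sum_{|J|=k}\prod_{i\in J}\mu_i^2\ge(k\mu_k/e)^{2k}.$$
Some realization has the required determinant. □

**Lemma 3.2.** *Let $\Gamma\subset\mathbb R^k$ be a symmetric convex body of volume $(2\Delta)^k$. Then some coordinate projection $P_J\Gamma$ contains a cube $[-a,a]^J$ with $a|J|\ge k\Delta/16$.*

*Proof.* Let $J_0$ maximize $|J|\operatorname{vol}(P_J\Gamma)^{1/|J|}$ over nonempty $J$, and let $v\ge2k\Delta$ be the maximum. Put $m=|J_0|$ and $t=v/(4m)$, so that $\operatorname{vol}(P_{J_0}\Gamma)=(4t)^m$.

For a compact convex set $G$, passing to $G\cap(G-te_i)$ shortens each chord parallel to $e_i$ by at most $t$. Thus
$$\operatorname{vol}G\le\operatorname{vol}\big(G\cap(G-te_i)\big)+t\operatorname{vol}(G^{(i)}),$$
where $G^{(i)}$ is the projection that deletes coordinate $i$. Start from $P_{J_0}\Gamma$ and apply this inequality for each $i\in J_0$ in turn. We obtain
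$$(4t)^m\le\sum_{J\subset J_0}t^{m-|J|}\operatorname{vol}(G_J),$$
where the convex sets $G_J\subset\mathbb R^J$ satisfy $G_J+[0,t]^J\subset P_J\Gamma$, and $\operatorname{vol}(G_\emptyset)\le1$. Some $J$ has $t^{-|J|}\operatorname{vol}(G_J)\ge2^m$, and this $J$ is nonempty. By the choice of $J_0$,
$$2^m\le t^{-|J|}\operatorname{vol}(P_J\Gamma)\le(4m/|J|)^{|J|}.$$
The function $(4/x)^x$ increases on $(0,1]$ and equals $2$ at $x=1/4$. So $|J|\ge m/4$ and $t|J|\ge k\Delta/8$. Since $G_J$ is nonempty, $P_J\Gamma$ contains a cube of side $t$. By symmetry and convexity it contains the centered one. Take $a=t/2$. □

**Proposition 3.1.** *There is a subspace $F$ with $z(K\cap F)\ge D(K)/(16eL)$.*

*Proof.* Let $M=(f_i'x_j)$ be the matrix of Lemma 3.1, and put $\Delta=|\det M|^{1/k}$. Apply Lemma 3.2 to $\Gamma=M'[-1,1]^k$, and let $F$ be the span of the linearly independent vectors $x_j$, $j\in J$. Write $y\in F$ as $\sum_{j\in J}c_j(y)x_j$. In terms of support functions, the inclusion $[-a,a]^J\subset P_J\Gamma$ says that
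$$a\sum_{j\in J}|c_j(y)|\le\sum_{i=1}^k|f_i'y|,\qquad y\in F.\tag{3.1}$$
Suppose $K\cap F\subset Z\subset t(K\cap F)$, where $h_Z(\lambda)=E|\lambda'Y|$. Then $Y\in F$ almost surely and $E|f_i'Y|\le t$. Since $x_j\in Z$, we also have $E|c_j(Y)|\ge1$. Taking expectations in (3.1) gives $a|J|\le kt$, so $t\ge\Delta/16$. □

**Theorem 3.1.** *For every $K$,*
$$c\,\frac{D(K)}{L^2}\le\sup_A\kappa(K,A)\le\sup_A\kappa_G(K,A)\le C\,D(K).$$
*The lower bound is achieved by a nonsingular $d\times d$ design.*

*Proof.* Let $P$ be the orthogonal projection onto the subspace $F$ of Proposition 3.1. Choose $t$ with $B/t\subset K\subset tB$, and put $A=t(I-P)+P/t$. Then $K\cap F\subset K_A$. Every $\theta\in K_A$ has $|\theta-P\theta|\le1/t$, so $P\theta\in2K$. Thus
$$K\cap F\subset PK_A\subset2(K\cap F),$$
and $z(K_A)\ge z(K\cap F)/2$. Theorem 2.1 gives the lower bound.

For the upper bound, let $K\subset\{\theta'Q\theta\le1\}\subset D(K)K$, and use the prior $N(0,10^6Q^{-1})$. The posterior is $N(VA'X,V)$ with $V=(A'A+10^{-6}Q)^{-1}$. The sampling variance of $\lambda'VA'X$ is at most $\lambda'V\lambda$. Its absolute bias on $K$ is
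$$10^{-6}|\lambda'VQ\theta|\le10^{-3}(\lambda'V\lambda)^{1/2}.$$
The posterior is therefore honest. Finally, $\{\theta'V^{-1}\theta\le1\}\subset10^3D(K)K_A$, so $(\lambda'V\lambda)^{1/2}\le10^3D(K)\,\omega(\lambda)$. □

In particular, a sequence of parameter sets has price $d^{o(1)}$ under all designs if and only if its members are within a factor $d^{o(1)}$ of ellipsoids.

## 4. Information that a single distribution can use

From now on $A=I$, so that $K_A=K\cap B$. In this section $K$ is invariant under changes of sign of the coordinates. A second obstruction now appears. A coordinate known to be much smaller than the noise is best estimated by zero. A sum of many such coordinates may still have to be estimated from the data.

To measure this conflict, let $T(t)=\{i:h_K(e_i)<1/t\}$. Let $g(K)$ be the least $t\ge1$ such that every $\theta\in K$ supported on $T(t)$ has $|\theta|\le t$.

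**Theorem 4.1.** *With $g=g(K)$ and $z=z(K\cap B)$,*
$$c\max\{z/L,\;g/L^{3/2}\}\le\kappa(K,I)\le C\,g\,z .$$
*The upper bound is achieved by a multivariate Cauchy distribution.*

*Proof.* Take a zonoid with $K\cap B\subset Z\subset2z(K\cap B)$. By averaging $h_Z$, we may assume that $Z$ is invariant under sign changes. Let $T=T(g)$ and $S=T^c$. Let $\hat\theta$ equal $X$ on $S$ and zero on $T$.

For $\theta\in K$ we have $\theta_T\in K\cap gB\subset gZ$, so the bias of $\lambda'\hat\theta$ is at most $g\,h_Z(\lambda)$. For $i\in S$ we have $h_Z(e_i)\ge1/g$. By (2.1), the standard deviation $|\lambda_S|$ is at most $\sqrt3\,g\,h_Z(\lambda)$. Proposition 2.1, applied to $2gZ$, gives the upper bound.

The lower bound $cz/L$ is Theorem 2.1. For the other one, let $H$ be honest with price $\kappa$. Since $\kappa\ge c_0$, we may assume $g>1$. Fix $1\le t<g$, and suppose that $\kappa\le c\,t/L^{3/2}$ for a small constant $c$. We shall reach a contradiction.

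There is $v\in K$, supported on $T(t)$, with $v_i\ge0$ and $R=|v|>t$. Let $\theta=r\circ v$ with random signs $r$. By (2.2), Lemma 2.2(i) applies to $\xi-\theta$, the norm $\kappa\omega$ and the family $\lambda_i=tv_i^2e_i/(\kappa R^2)$. Since $|\theta_i|\le1/t$ and $\kappa\ge c_0$, the event
$$G=\Big\{\sum_iv_i^2|\xi_i|\le C\kappa LR^2/t,\quad\max_i|X_i|\le C\sqrt L\Big\}$$
has probability at least $0.95$.

Given $(X,\xi)$, the signs $r_i$ are independent with means $\tanh(v_iX_i)$. If $c$ is small enough, then on $G$ these means lie in $[-1/2,1/2]$, and
$$E(\theta'\xi\mid X,\xi)\le\sum_iv_i^2|\xi_i||X_i|\le R^2/2 .$$
Let $W=\theta'\xi-E(\theta'\xi\mid X,\xi)$, and work conditionally on $(X,\xi)$ in $G$. A sign with mean in $[-1/2,1/2]$ has kurtosis at most $3$, so $EW^4\le3(EW^2)^2$. Hölder's inequality gives $(E|W|)^2\ge EW^2/3$. Also $(E|W|/2)^2\le EW^2\,P(W<0)$. Hence $P(W\le0)\ge1/12$.

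Unconditionally, then,
$$P\big(\theta'(\theta-\xi)\ge R^2/2\big)\ge0.95/12>0.031 .$$
Now apply (2.2) at each value of $\theta$, with $\lambda=\theta$. Since $\omega(\theta)\le R$, we get $\kappa\ge R/2>t/2$, a contradiction. □

**Remark 4.1.** Apart from the normalization $\kappa\ge c_0$, the last argument uses only (2.2). The bound involving $g$ thus limits plug-in point estimators as well.

## 5. Posterior distributions and $l$-CDs

The spread of a general CD can be chosen separately from its center. A posterior does not have this freedom, because its covariance is the derivative of its mean with respect to the data. The next theorem uses a truncated form of this identity and makes no moment assumption on the prior.

**Theorem 5.1.** *Let $T$ be a set of $m$ coordinates with $h_K(e_i)\le\tau$ for $i\in T$. Suppose $K$ contains $r/\sqrt m$ for every sign vector $r$ on $T$. Then*
$$\kappa_B(K,I)\ge\frac{c}{\tau L^{3/2}} .$$

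*Proof.* Let $H_x(d\theta)\propto e^{x'\theta-|\theta|^2/2}\Pi(d\theta)$ be honest with price $\kappa$. Its normalizing constant is convex in $x$ and finite almost everywhere, so it is finite everywhere. All probabilities below are under $\theta=0$.

Apply Lemma 2.2(i) with $\lambda_i=e_i/(\kappa\tau m)$, $i\in T$. This gives
$$P(\|\xi_T\|_1>a)\le0.04,\qquad a=10^7L\kappa\tau m .$$
Let $\psi$ be the Euclidean projection of $\mathbb R^T$ onto the $\ell_1$ ball of radius $a$. Like every projection onto a closed convex set, it satisfies $(\psi(y)-\psi(\tilde y))'(y-\tilde y)\ge|\psi(y)-\psi(\tilde y)|^2$.

The function $u(x)=\int\psi(\theta_T)H_x(d\theta)$ is smooth, and $\|u(x)\|_1\le a$. For two independent draws from $H_x$, put $\delta=\psi(\xi_T)-\psi(\tilde\xi_T)$. Differentiation under the integral gives
$$\sum_{i\in T}\frac{\partial u_i}{\partial x_i}=\sum_{i\in T}\operatorname{Cov}\big(\psi_i(\xi_T),\xi_i\mid x\big)=\tfrac12E\big(\delta'(\xi_T-\tilde\xi_T)\mid x\big)\ge\tfrac12E(|\delta|^2\mid x).$$
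Since $u$ is bounded and this divergence is nonnegative, Gaussian integration by parts is justified by smooth cutoffs and monotone convergence. It yields
$$E|\delta|^2\le2E\,X_T'u(X)\le2a\,E\|X\|_\infty\le C\kappa\tau mL^{3/2}.$$

On the other hand, $\omega(r)\ge\sqrt m$ for every sign vector $r$ on $T$. Also $\delta=\xi_T-\tilde\xi_T$ except with probability $0.08$. By Lemma 2.1, $P(|r'\delta|\ge c_0\sqrt m)\ge0.04$. Averaging $E(r'\delta)^2$ over $r$ gives $E|\delta|^2\ge0.04\,c_0^2m$. The two bounds prove the theorem. □

## 6. Joint CDs on smoothness classes

Consider the usual sequence form of nonparametric regression with $n=2^J$ points; see Donoho and Johnstone [5]. Level $j$, for $0\le j<J$, has $m_j=2^j$ coefficients, each observed with variance $1/n$. The coefficients lie in the unit Besov body with smoothness $s$ and indices $1\le p,q\le\infty$. After multiplication by $\sqrt n$, this is our model with $A=I$, $d=n-1$ and
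$$K=\Big\{\theta:\big\|(\|\theta_j\|_p/\tau_j)_{j<J}\big\|_q\le1\Big\},\qquad\tau_j=\sqrt n\,m_j^{-s-\beta},\qquad\beta=\frac12-\frac1p .$$
Here $\theta_j$ is the block of coefficients at level $j$. In this section constants may depend on $s$ and $p$, and $\approx$ denotes equality up to constants and fixed powers of $\log n$, as $n\to\infty$.

**Theorem 6.1.** *Let $s\ge\max(1/2,1/p)$. If $p\le2$, then $\kappa\approx\kappa_B\approx\kappa_G\approx n^{|\beta|}$. If $p>2$, then*
$$\kappa\approx n^{\beta/(4s+2\beta)},\qquad\kappa_B\approx n^{\beta/(2s)},\qquad\kappa_G\approx n^{\beta}.$$

**Example 6.1.** (*Sobolev and Hölder bodies*) For $p=q=2$ all three prices are bounded, by Theorem 3.1. For $p=q=\infty$ the three exponents are $1/(8s+2)$, $1/(4s)$ and $1/2$. At $s=1$ they are $1/10$, $1/4$ and $1/2$.

The proof occupies the rest of the section. Write $B_p$ for the unit $\ell_p$ ball. The projection of $K\cap B$ onto level $j$ is $K_j=\tau_jB_p\cap B$. The Euclidean radius of $\tau_jB_p$ is $R_j=\tau_jm_j^{\max(\beta,0)}$.

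### 6.1. Gaussian priors, and the case $p\le2$

The ellipsoid $\{\sum_j|\theta_j|^2/R_j^2\le J\}$ contains $K$ and lies in $Jn^{|\beta|}K$. By Theorem 3.1, $\kappa_G\le CJn^{|\beta|}$.

At the finest level $R_{J-1}\le\sqrt2$. So $K_{J-1}$ is within a factor $\sqrt2$ of a multiple of $B_p$, in dimension $m=n/2$. It is classical that $D(B_p)=m^{|\beta|}$. For $p\le2$, (2.1) gives $z(B_p)\ge m^{|\beta|}/\sqrt3$, because $h_{B_p}(e_i)=1$ and $h_{B_p}(r)=m^{1-1/p}$. Projections increase neither $D$ nor $z$. Theorem 2.1 now gives $\kappa_G\ge cn^{|\beta|}$ for all $p$, and $\kappa\ge cn^{|\beta|}/L$ for $p\le2$.

### 6.2. The best CD for $p>2$

We estimate the two indices in Theorem 4.1. The set $T(t)$ consists of the levels with $m_j>m(t)=(t\sqrt n)^{1/(s+\beta)}$. While $m(t)<n/2$, the part of $K$ on these levels has radius of order $\sqrt n\,m(t)^{-s}$. At $t=n^{\beta/(4s+2\beta)}$ we have $m(t)=n^{1/(2s+\beta)}=o(n)$, and this radius is of order $t$. The radius is nonincreasing in $t$, so $g(K)$ is of order $n^{\beta/(4s+2\beta)}$.

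It remains to show that $z(K\cap B)\le4J^2$. We use a simple case of the embedding of Orlicz spaces in $L^1$ [3]. Fix a level $j$. For $u\ge1$, let the $Y_i$ be independent, equal to $\pm1$ with probability $1/(2u)$ each and to zero otherwise. Define a zonoid by $h_{Z_u}(\lambda)=uE|\lambda'Y|$, and put $Q_u=B_\infty\cap\sqrt u\,B$. We claim that
$$Q_u/4\subset Z_u\subset Q_u.\tag{6.1}$$
The second inclusion holds because $h_{Z_u}(\lambda)\le\min(\|\lambda\|_1,\sqrt u\,|\lambda|)$.

For the first, it suffices to take $\lambda$ and $\theta\in Q_u$ with nonnegative coordinates. Let $\phi$ be truncation to $[-3,3]$, and let $W_i=\theta'Y-\theta_iY_i$, so that $EW_i^2\le1$. Then
$$uE\,Y_i\phi(\theta'Y)=\tfrac12E\{\phi(W_i+\theta_i)-\phi(W_i-\theta_i)\}\ge\theta_iP(|W_i|\le2)\ge\tfrac34\theta_i .$$
Multiplying by $\lambda_i$ and summing gives $3h_{Z_u}(\lambda)\ge\frac34\lambda'\theta$. This proves (6.1).

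Let $a_u=\min(\tau_ju^{-1/p},u^{-1/2})$ for $u=1,2,4,\dots,m_j$. Then $a_uQ_u\subset K_j$. Order the coordinates of a point of $K_j$ by decreasing absolute value. Those with ranks in $[u,2u)$ form a vector in $a_uQ_u$. Hence
$$K_j\subset4\sum_ua_uZ_u\subset4JK_j .$$
Summing over the levels gives $z(K\cap B)\le4J^2$. Theorem 4.1 now yields the stated order of $\kappa$.

### 6.3. The best posterior for $p>2$

Put $m_*=n^{1/(2s)}\le n$. Some level has $m_*/2\le m_j\le m_*$. At that level $R_j\ge1$ and $\tau_j\le Cm_*^{-\beta}$. Theorem 5.1 gives $\kappa_B\ge c\,m_*^\beta/L^{3/2}$. We construct a prior that attains this exponent.

*The prior.* Let $M=m_*^\beta L^6$, and let $p'$ be conjugate to $p$, so that $1/p'=1/2+\beta$. Use the flat prior on the levels with $ML\tau_j\ge1$, and call their coordinates $S$. On the remaining coordinates $T$, let independently
$$\theta_i\mid\sigma_i\sim N(0,\sigma_i^2),\qquad\sigma_i=\min\big(1/L,\;M\tau_jU_i^{-1/p'}\big),$$
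where $j$ is the level of $i$ and $U_i$ is uniform on $(0,1)$. Write $\pi_j=(ML\tau_j)^{p'}=P(\sigma_i=1/L)$.

A level in $T$ has $m_j>m_*$, so $R_j^2m_j=nm_j^{1-2s}\le m_*$. Thus $R_j^{2/p'}=\tau_j(R_j^2m_j)^\beta\le\tau_jm_*^\beta$, which gives
$$R_j^2\le\pi_jL^{-7}.\tag{6.2}$$

All limits below are uniform in $\lambda\neq0$ and $\theta\in K$. By (6.2), $|\theta_T|\to0$. At a cost $o(1)$ in total variation, we may therefore take $X_T$ to be standard normal. With probability tending to one, $\max_{i\in T}X_i^2\le4L$. The $\sigma_i$ are independent a posteriori, and on this event their likelihood factors
$$(1+\sigma_i^2)^{-1/2}\exp\{X_i^2\sigma_i^2/(2+2\sigma_i^2)\}$$
are $1+O(1/L)$. For large $n$, the posterior of each $\sigma_i$ thus has density between $1/2$ and $2$ with respect to its prior.

Draw $\sigma$ from its posterior, and put $w_i=\sigma_i^2/(1+\sigma_i^2)$. Given $(X,\sigma)$,
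$$\lambda'(\xi-\theta)\sim N\big(\lambda_S'\varepsilon_S+b,\;|\lambda_S|^2+V\big),\tag{6.3}$$
where
$$V=\sum_{i\in T}\lambda_i^2w_i,\qquad b=\sum_{i\in T}\lambda_iw_iX_i-\lambda_T'\theta_T .$$

*The spread dominates the bias.* For levels in $T$, let $h_j=\tau_j\|\lambda_j\|_{p'}$. We claim that, with probability tending to one,
$$V\ge\tfrac12L^4\max_jh_j^2.\tag{6.4}$$
We may assume $\lambda_T\ne0$. Fix a maximizing level $j$, normalize $\|\lambda_j\|_{p'}=1$, and put $t=L^2\tau_j$. It suffices to show that $\sum_i\lambda_i^2\sigma_i^2\ge t^2$ on this level. Call a coordinate large if $|\lambda_i|\ge tL$, and small otherwise.

Suppose the large coordinates carry at least half of $\sum_i|\lambda_i|^{p'}$. For such a coordinate, the event $|\lambda_i|\sigma_i\ge t$ has prior probability $\min\{1,(M|\lambda_i|/L^2)^{p'}\}$. Either one of these events is certain, or their posterior probabilities sum to at least $L^4/4$. So one of them occurs with probability tending to one.

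Otherwise, Hölder's inequality gives $\sum_{\rm small}\lambda_i^2\ge m_j^{-2\beta}/4$. The independent terms of
$$\sum_{\rm small}\lambda_i^2L^{-2}1_{\{\sigma_i=1/L\}}$$
are at most $t^2$. By (6.2), the posterior mean of this sum is at least $\pi_jm_j^{-2\beta}/(8L^2)\ge Lt^2/8$. Its variance is at most $t^2$ times its mean. Chebyshev's inequality completes the proof of (6.4).

By (6.4), $|\lambda_T'\theta_T|\le\sum_jh_j\le C\sqrt V/L$. Given $\sigma$ and the $|X_i|$, the signs of the $X_i$, $i\in T$, are independent and fair. So $\sum_T\lambda_iw_iX_i$ has conditional second moment at most $4V/L$ when $\max_TX_i^2\le4L$. Consequently,
$$P\big(|b|\le L^{-1/4}\sqrt V\big)\to1.\tag{6.5}$$

*Coverage.* Let $\zeta=\lambda_S'\varepsilon_S/|\lambda_S|$, with $\zeta=0$ if $\lambda_S=0$. By (6.3) and (6.5),
$$\big|H(\lambda'\xi\le\lambda'\theta)-\tfrac12\big|\le\Phi(|\zeta|)-\tfrac12+o_p(1).$$
Every $I_\alpha(\lambda)$ therefore has coverage at least $1-\alpha-o(1)$. The posterior is honest for large $n$.

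*Length.* On a level in $S$ we have $K_j\supset B/(ML)$, so $|\lambda_S|\le JML\,\omega(\lambda)$. On a level in $T$ we have $R_j\le1$, so $h_j\le\omega(\lambda)$. The prior moment of $\sigma_i$ is
$$E\sigma_i^{p'}=(M\tau_j)^{p'}\{1+\log(1/\pi_j)\}\le CL(M\tau_j)^{p'} .$$
Since $p'\le2$, we have $\sqrt V\le\sum_j\|(\lambda_i\sigma_i)_{i\in\text{level }j}\|_{p'}$. When $\max_TX_i^2\le4L$, the posterior mean of $\sqrt V$ is thus at most $CML^2\omega(\lambda)$. By (6.3) and (6.5), for large $C$ and $n$,
$$P_\theta\big(|\lambda'(\xi-\theta)|>CML^2\omega(\lambda)\big)\le10^{-5}.$$
By Markov's inequality, the posterior probability of this event is below $0.005$ with probability at least $0.99$. Hence $\ell_H\le2CML^2\omega$, and $\kappa_B\le Cn^{\beta/(2s)}L^8$. This completes the proof of Theorem 6.1. □

**Remark 6.1.** For $p>2$ and $s>1/2$, the lower bounds for $\kappa$ and $\kappa_B$ come from levels with $o(n)$ coefficients. The gap between CDs and posteriors is therefore not an effect of the truncation at level $J$. The bounds in Section 6.1 do come from the finest level retained. We have not determined the exact powers of the logarithms in Theorems 3.1 and 6.1, nor the order of $\kappa$ in Theorem 4.1 when both $g$ and $z$ are large.
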